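# How Small Can the Expansion Function Be? Sharp Bounds for Neural Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Xie, Cai, Li, Li and Wang [1] bound out-of-distribution (OOD) error through an expansion function, which limits how much the variation of a feature grows from the training domains to unseen ones. Their results take this function as given. We determine how small it can be for neural network features. Consider $K$ classes and $m$ training domains, let $N=K(m-1)$, and take ReLU networks with hidden layers of widths $w$ and $4$. Suppose that the training shifts have a bounded total envelope and that some unseen shift stays a constant distance from their linear span. Then every linear expansion function has slope at least of order $\sqrt{w/\log(2+N/w)}$, and we construct problems attaining this order for all $w\le cN$. Once $w\ge 3N+3$, an expansion function exists only if every unseen shift lies in the span. For step activations we locate this threshold to within one neuron. Both obstructions persist for informativeness thresholds below the informativeness of an invariant classifier. For deep networks, a bounded slope requires exponentially many domains in the depth.

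## 1 Introduction

Many methods for domain generalization look for features that have the same class-conditional distribution in every training domain. Such methods rely on this agreement carrying over to unseen domains. Ye et al. [1] made the requirement quantitative. They call a problem learnable if one function $s$, vanishing at zero, satisfies
$$\mathcal V(\phi,\mathcal E_{all})\le s\big(\mathcal V(\phi,\mathcal E_{avail})\big)$$
for all sufficiently informative features $\phi$, where $\mathcal V$ measures variation across domains. They derive upper and lower bounds on OOD error in terms of $s$, together with a model selection rule. Later work has used these bounds to justify training objectives [2].

The strength of these guarantees depends on the size of $s$. The lower bound of [1] shows that the error can be comparable to $s$, but does not say how large $s$ must be. The expansion function is computed there for Colored MNIST and for linear features of Gaussian data, and is estimated from a plot of trained ResNet features.

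We prove lower bounds on $s$ itself. They apply to each individual problem whose class-conditional distributions have densities, in any input dimension. If the unseen shifts are linear combinations of the $N=K(m-1)$ training shifts, a linear $s$ works for all features. The question is what can be achieved beyond this *affine* case.

Let $\kappa^*$ be the infimum of the slopes $\kappa$ for which $s(x)=\kappa x$ is valid for all width-$w$ features on some problem with shift mass at most $1$ and distance at least $1/6$ from the affine case. These terms are defined in Section 3. We show that, up to absolute constants,
$$
\kappa^*\asymp\max\left\{1,\sqrt{\frac{w}{\log(2+N/w)}}\right\}\quad(w\le cN),
\qquad
\kappa^*=\infty\quad(w\ge 3N+3). \tag{1.1}
$$
So the number of domains must be linear in the width for an expansion function to exist, and exponential in the width for its slope to be bounded.

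**Contributions.**

- We prove a lower bound on the expansion function of every problem (Theorem 4.1) and construct problems that match it, including the logarithm (Theorem 4.3).
- We show that $3N+3$ first-layer ReLU units force a learnable problem to be affine (Theorem 4.2). With step activations, $2N+2$ units force this and $2N$ do not.
- We show that the required slope grows exponentially with depth (Theorem 4.4), and we bound the weight needed in the selection rule of [1] (Corollary 5.1).

Sections 2 and 3 contain the definitions, and Section 4 states the bounds. Sections 5 and 6 apply them to model selection and to the examples of [1]. Section 7 discusses earlier work, Section 8 concludes, and Section 9 gives the proofs.

## 2 Preliminary

Inputs lie in $\mathbb R^n$ and there are $K\ge2$ balanced classes. The training domains are $\mathcal E_{avail}=\{1,\dots,m\}\subseteq\mathcal E_{all}$, with $m\ge2$. Let $P_{e,y}$ be the law of the input in domain $e$ given label $y$. We assume that it has a Lebesgue density $p_{e,y}$. For a signed measure $\nu$ we write $\nu g=\int g\,d\nu$.

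As in the upper bounds of [1], the distance $\rho$ is total variation. Writing $\phi_\#P$ for the law of $\phi$ under $P$, the variation and informativeness of a feature $\phi:\mathbb R^n\to\mathbb R$ are
$$
\mathcal V(\phi,\mathcal E)=\max_y\sup_{e,e'\in\mathcal E}\rho(\phi_\#P_{e,y},\phi_\#P_{e',y}),
$$
$$
\mathcal I(\phi)=\frac1{K(K-1)}\sum_{y\ne y'}\min_{e\in\mathcal E_{avail}}\rho(\phi_\#P_{e,y},\phi_\#P_{e,y'}).
$$
An *expansion function* is a nondecreasing $s:[0,\infty)\to[0,\infty]$ with $s(x)\ge x$ and $s(0+)=s(0)=0$. A problem is *$(s,\delta)$-learnable* under a feature class if $\mathcal V(\phi,\mathcal E_{all})\le s(\mathcal V(\phi,\mathcal E_{avail}))$ for every $\phi$ in the class with $\mathcal I(\phi)\ge\delta$.

Let $\sigma(u)=\max\{u,0\}$. We use three classes of functions.

- $\mathcal N_w$ consists of the functions $b+\sum_{i\le w}a_i\sigma(\langle\theta_i,x\rangle+b_i)$.
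- $\Phi_w$ consists of the ReLU networks with two hidden layers, of widths $w$ and $4$, and an affine output.
- $\Psi_w$ consists of all real functions of $w$ halfspace indicators. These are networks with $w$ step units followed by an arbitrary top.

Weights are unrestricted. A lower bound on $s$ for one class also holds for every larger class.

## 3 Affine Problems and the Distance from Them

Put $D_{e,y}=P_{e,y}-P_{1,y}$. List the *training shifts*, those with $2\le e\le m$, as $D_1,\dots,D_N$, where $N=K(m-1)$. Let $d_j$ be the density of $D_j$, and let $S=\operatorname{span}\{D_1,\dots,D_N\}$.

**Definition 3.1 (Affine problem).** A problem is *affine* if $D_{e,y}\in S$ for all $e\in\mathcal E_{all}$ and all $y$.

**Definition 3.2 (Distance from the affine case).** For a finite signed measure $\Delta$, let
$$\tau(\Delta)=\inf_{\nu\in S}\ \sup_{H\text{ halfspace}}|(\Delta-\nu)(H)|.$$
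The distance of the problem is $\tau=\sup_{e,y}\tau(D_{e,y})$.

**Definition 3.3 (Shift mass).** For $B>0$, a problem has *shift mass at most $B$* if $\int\max_j|d_j(x)|\,dx\le B$.

**Definition 3.4 (Anchor).** An *anchor of width $w_0$* is a set $A_0=\{\psi>0\}$ with $\psi\in\mathcal N_{w_0}$. We write $\varepsilon_0=\mathcal V(1_{A_0},\mathcal E_{avail})$ and $\delta_0=\mathcal I(1_{A_0})$.

**Affine problems are always learnable.** Choose a basis of $S$ among the $D_j$. In an affine problem, the differences $P_{e,y}-P_{e',y}$ form a bounded subset of the finite-dimensional space $S$. Their coordinate vectors therefore have $\ell_1$ norm at most some $\kappa\ge1$. By the triangle inequality, $s(x)=\kappa x$ is valid for all measurable features.

**Meaning of $\tau$ and $B$.** Halfspaces determine a signed measure and $S$ is finite-dimensional, so $\tau=0$ exactly for affine problems. The shift mass depends only on the training domains. One can always take $B=2N$. If all training densities are at most $\Lambda$ times a common probability density, one can take $B=\Lambda$.

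**Why anchors are needed.** A large enough $\delta$ excludes every feature and makes learnability vacuous. Lower bounds for $\delta>0$ therefore need some informative feature to exist. An anchor is a binary classifier that plays this role.

## 4 Bounds on the Expansion Function

Set
$$\eta(w,N)=\sqrt{\frac{\log(2+N/w)}{w}}.$$

**Theorem 4.1 (Main Theorem).** *There is an absolute constant $C$ with the following property. Consider any problem with shift mass at most $B$. Let $w\ge4$ and $\eta=\eta(w,N)$.*

*(a) If the problem is $(s,0)$-learnable under $\Phi_w$, then*
$$s(CB\eta)\ge\tau .$$

*(b) Suppose that an anchor of width $w_0$ satisfies $\delta_0-\delta\ge C(B+K)\eta$. If the problem is $(s,\delta)$-learnable under $\Phi_{w_0+w}$, then*
$$s(\varepsilon_0+CB\eta)\ge\tfrac14(\delta_0-\delta)\,\tau .$$

In case (a), a linear expansion function has slope at least $\tau/(CB\eta)$. This lower bound is finite at every width. A second obstruction rules out all expansion functions once the width is linear in $N$.

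**Theorem 4.2 (Width Threshold).** *Consider any problem that is not affine.*

*(a) There is no $s$ for which it is $(s,0)$-learnable under $\Phi_{3N+3}$. The same holds under $\Psi_{2N+2}$.*

*(b) If it has an anchor of width $w_0$ with $\varepsilon_0=0$, then there are no $s$ and $\delta<\delta_0$ for which it is $(s,\delta)$-learnable under $\Phi_{w_0+3N+3}$.*

*(c) If $w\ge10(N+1)^2$, then for every $a>0$ some $\phi\in\Phi_w$ has $\mathcal V(\phi,\mathcal E_{avail})<a$ and $\mathcal V(\phi,\mathcal E_{all})>\tau-a$.*

**Discussion.** For $w\ge3N+3$, Section 3 and Theorem 4.2 show that the following are equivalent:

1. The problem is $(s,0)$-learnable under $\Phi_w$ for some $s$.
2. The problem is affine.
3. A linear expansion function is valid for all measurable features.

The width needed does not depend on the input dimension, on the smoothness of the densities, or on how small $\tau$ is. The domains may all have the same support.

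**Proof Sketch of Theorem 4.1.**

**Step 1.** Duality gives a mixture of halfspace indicators whose class-conditional means agree on the training domains and move by about $\tau$ on an unseen one.

**Step 2.** Spencer's discrepancy theorem reduces this mixture to an average $g$ of about $w/4$ halfspace indicators.

**Step 3.** A coin with success probability $g(x)$ is nearly invariant in distribution. We make the coin deterministic by comparing $g(x)$ with a step function of $x_1$, again chosen by Spencer's theorem. Steps 2 and 3 each add $O(B\eta)$ to the training variation, and neither reduces the unseen shift.

We next show that the two theorems are tight.

**Theorem 4.3 (Matching Examples).** *There are absolute constants $c,C>0$ such that the following hold for all $K,m\ge2$, with input space $\mathbb R$.*

*(a) For every integer $1\le p\le cN$, there is a problem with shift mass at most $1/2$, with $\tau\ge1/6$, and with an anchor of width $1$ having $\varepsilon_0=0$ and $\delta_0\ge1/4$, such that*
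$$\mathcal V(\phi,\mathcal E_{all})\le C\max\{1,\eta(p,N)^{-1}\}\,\mathcal V(\phi,\mathcal E_{avail})$$
*for every continuous piecewise linear $\phi$ with at most $p$ pieces.*

*(b) There is a non-affine problem that is $(s,0)$-learnable under $\Psi_{2N}$ with $s(x)=2x$.*

On the line, the first layer of a network in $\Phi_w$ creates at most $w+1$ pieces, and the second layer cuts each into at most five. Taking $p=10w$ and using Theorems 4.1 and 4.2 proves (1.1). For step activations, the least width that forces every $(s,0)$-learnable problem to be affine is $2N+1$ or $2N+2$.

Depth is far more costly than width. For $g:\mathbb R^n\to[0,1]$, define $\bar{\mathcal I}(g)$ like $\mathcal I$, with $|P_{e,y}g-P_{e,y'}g|$ in place of the distance between laws.

**Theorem 4.4 (Depth).** *Suppose that under every $P_{e,y}$ the coordinate $x_1$ lies in $[0,1]$ and has density at most $\Lambda$. Let $g$ be a ReLU network with values in $[0,1]$ such that $D_jg=0$ for all $j$, and $|D_{e,y}g|\ge\tau_g$ for some $e,y$. For an integer $L\ge1$, put*
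$$\varepsilon_L=\sqrt{2Km\Lambda\,2^{-L}}.$$
*Let the feature class contain all networks obtained from $g$ by adding $2L+6$ ReLU units, with skip connections allowed. If the problem is $(s,\delta)$-learnable, where $\delta=0$ or $\delta\le\bar{\mathcal I}(g)-\varepsilon_L$, then $s(\varepsilon_L)\ge\tau_g-\varepsilon_L$. In particular, $s(x)=\kappa x$ requires*
$$Km\,(\kappa+1)^2\ge\frac{\tau_g^2}{2\Lambda}\,2^L .$$

The exponential order is correct. After rescaling the line, the problem in Theorem 4.3(a) has $\Lambda=O(K)$ and admits such a $g$ with four units and $\tau_g=1/6$. A network with $J$ units has at most $2^J$ pieces on the line, since each activation pattern occupies an interval. For fixed $K$, it therefore suffices there to take $m$ and $\kappa$ of size $2^{O(L)}$.

## 5 The Weight of Variation in Model Selection

The rule of [1] selects the model that maximizes $\mathrm{Acc}_f-r_0\mathcal V_f$, a score motivated as a lower bound on OOD accuracy. Our constructions show how large $r_0$ must be for this bound to be valid.

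Take $K=2$ and a single feature $\phi$, and let $f$ predict class 1 when $\phi>1/2$. Then $\mathcal V_f=\mathcal V(\phi,\mathcal E_{avail})$. Let $\mathrm{Acc}_f$ be the population accuracy averaged over the training domains. Call $r_0\ge0$ *safe* if, for every $\phi\in\Phi_w$, the score is at most the accuracy of $f$ on every domain of $\mathcal E_{all}$.

**Corollary 5.1.** *Suppose the shift mass is at most $B$. Let $\Gamma=D_{e,2}-D_{e,1}$ for some $e\in\mathcal E_{all}$, and let $w\ge4$. Every safe weight satisfies*
$$r_0\ge\frac{\tau(\Gamma)}{CB\,\eta(w,N)}-1$$
*with an absolute constant $C$. If $\Gamma\notin S$ and $w\ge3N+3$, no weight is safe. For the problem of Theorem 4.3(a) with $p=10w$, a weight of order $\max\{1,\eta(w,N)^{-1}\}$ is safe.*

## 6 Examples

**Colored MNIST.** Its class-conditional laws depend affinely on one color parameter. With two distinct training values of that parameter, the problem is affine. The argument in Section 3, which needs no densities, explains why [1] finds a linear expansion function for every feature class.

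**The Gaussian problem of [1, Theorem 4.3].** Here $K=m=2$, and the class-conditional laws are eight Gaussians on $\mathbb R^2$ with identity covariance and distinct means. It is shown in [1] to be learnable for linear features, with symmetric KL divergence as the distance. Gaussians with distinct means are linearly independent, so the problem is not affine. In total variation, it therefore has no expansion function under $\Phi_9$ at $\delta=0$. The sign of the invariant coordinate is an anchor of width 1. Hence no expansion function exists under $\Phi_{10}$ at any $\delta$ below the informativeness of that sign.

**Office-Home.** The empirical expansion functions in [1] are drawn from features produced by training. Our theorems concern all features that an architecture can represent, so they do not contradict that plot. They indicate that, for non-affine data, such a plot should be read as a property of the training procedure.

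## 7 More Related Works

The closest antecedent of Theorem 4.2 comes from the aggregation of beliefs. Mongin [3] and Gilboa, Samet and Schmeidler [4] use Lyapunov's convexity theorem to show that a probability which agrees with several nonatomic ones, on every event where they all agree, is an affine combination of them. That argument uses all measurable events and gives no bound on their complexity. Theorem 4.2 shows that unions of $N+1$ slabs suffice, and Theorem 4.1 gives the sharp quantitative statement below that size.

Convex and affine combinations of training domains are assumed as models of shift in [5, 6, 7]. Here the affine structure is a consequence of learnability. For invariant risk minimization, Rosenfeld et al. [8] prove failure results in a Gaussian latent model, and Arjovsky [9, Section 3.3.3] gives a sufficient number of environments by counting parameters. Ruan et al. [10] prove impossibility results for targets outside the source support. Dwork, Hu and Shao [11] and Dwork, Ghasemi and Hu [12] give complexity lower bounds for randomly and adversarially chosen domains. These results do not determine the size of the expansion function, and we know of no earlier bound on it in terms of width or depth.

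Our tools are classical. Removing randomization under nonatomic measures goes back to Dvoretzky, Wald and Wolfowitz [13], and comparing a signal with an auxiliary wave is the standard device of dithering. Lemma 9.4 combines Spencer's theorem [14] with the halving method of [15]; see [16, 17] for closely related statements. Lemma 9.5 adapts the needle variations of optimal control [18]. We also use a theorem of Stromquist and Woodall [19], an inclusion for random polytopes [20], and Telgarsky's sawtooth networks [22].

## 8 Conclusion

Beyond affine shifts, the best possible expansion slope at width $w\le cN$ has the order given in (1.1), and no expansion function exists from width $3N+3$ on. Our matching examples are one-dimensional. They show that no better bound holds uniformly in the input dimension, but the obstruction may be stronger in high dimension. We also leave open the exact ReLU threshold between $cN$ and $3N+3$, and whether linear width suffices in Theorem 4.2(c).

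## 9 Appendix: Proofs

Throughout, a *shift* is any finite signed measure with a density and total mass zero. Halfspaces are open, and we count $\emptyset$ and $\mathbb R^n$ among them. A *slab* is a set $\{u<\langle\theta,x\rangle<u'\}$. We write $\operatorname{clip}(u)=\sigma(u)-\sigma(u-1)$.

### 9.1 From sets to networks

Call a set $A$ *realizable* in a class if the class contains a sequence $\phi_M$ such that, for almost every $x$, we have $\phi_M(x)=1_A(x)$ for all large $M$.

**Lemma 9.1.** *Suppose the problem is $(s,\delta)$-learnable under a class in which $A$ is realizable, and either $\delta=0$ or $\mathcal I(1_A)>\delta$. Then $s(x)\ge|D_{e,y}(A)|$ for all $e,y$ and all $x>\mathcal V(1_A,\mathcal E_{avail})$.*

*Proof.* We have $P(\phi_M\ne1_A)\to0$ for every $P$ with a density. There are finitely many training laws, so the training variation and informativeness of $\phi_M$ converge to those of $1_A$. For large $M$,
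$$s(x)\ge\mathcal V(\phi_M,\mathcal E_{all})\ge|D_{e,y}(\phi_M=1)|,$$
and the right side tends to $|D_{e,y}(A)|$. ∎

**Lemma 9.2.** *Let $A_0=\{\psi>0\}$ be an anchor of width $w_0$. We allow $\psi=0$, $A_0=\emptyset$ and $w_0=0$.*

*(i) If $G^+$ and $G^-$ are unions of slabs, at most $r$ in total, then $(A_0\cup G^+)\setminus G^-$ is realizable in $\Phi_{w_0+3r}$.*

*(ii) Let $g$ be a convex combination of $a$ halfspace indicators. Cut $\mathbb R^n$ into cells by $b$ hyperplanes of the form $\{x_1=\text{const}\}$. Suppose that on each cell $A$ agrees either with $A_0$ or with $\{g>t\}$, for a constant $t$ depending on the cell. Then $A$ is realizable in $\Phi_{w_0+2a+2b}$.*

*Proof.* (i) Each slab is the positivity set of a nonnegative tent function made of three ReLU units. Let $\pi^\pm$ be the sum of the tents for $G^\pm$. Take $\phi_M=\operatorname{clip}(M\psi+M^2\pi^+-M^3\pi^-)$.

(ii) On cells of the first kind, set $\chi=0$ and $t=2$. On the others, set $\chi=1$ and let $t$ be the given constant. Then $\chi$ and $t$ are affine combinations of the $b$ halfspace indicators defining the cells. In $g,\chi,t$, replace each indicator $1\{\ell>0\}$ by $\operatorname{clip}(M\ell)$, which uses two first-layer units. The resulting $g_M,\chi_M,t_M$ eventually equal $g,\chi,t$ at almost every point. Take
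$$\phi_M=\operatorname{clip}(M\psi-M^2\chi_M)+\operatorname{clip}\big(M(g_M-t_M)\big).\qquad∎$$

### 9.2 Proof of Theorem 4.1

**Lemma 9.3.** *For every shift $\Delta$, there is a convex combination $g$ of at most $N+2$ halfspace indicators with $D_jg=0$ for all $j$ and $\Delta g=\tau(\Delta)$.*

*Proof.* The vectors $(D_1(H),\dots,D_N(H),\Delta(H))$ form a continuous image of $\mathbb S^{n-1}\times[-\infty,\infty]$, and hence a compact set. This set is symmetric, because shifts have total mass zero and vanish on hyperplanes. Let $Z$ be its convex hull, with points written as $(z',z_{N+1})$. Since $Z$ is compact and convex, the minimax theorem gives
$$
\tau(\Delta)=\inf_{c\in\mathbb R^N}\max_{z\in Z}\big(z_{N+1}-\langle c,z'\rangle\big)=\max\{z_{N+1}:z\in Z,\ z'=0\}.
$$
Apply Carathéodory's theorem to a maximizer. ∎

We use Spencer's theorem [14] in the following form. For any $a_1,\dots,a_\ell\in[-1,1]^R$, some choice of signs satisfies
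$$\Big\|\sum_i\pm a_i\Big\|_\infty\le C_0\sqrt{\ell\log(2+R/\ell)},$$
where $C_0$ is absolute. For $\ell>R$, this follows from the case $\ell\le R$ by the reduction in [15], which gives $O(\sqrt R)$.

**Lemma 9.4.** *For $i\le k$, let $(Z_i,\zeta_i)$ be a finitely supported random element of $[-1,1]^R\times\mathbb R$. There are points $(z_i,\zeta_i')$ in the respective supports with*
$$\Big\|\frac1k\sum_i(z_i-\mathbb EZ_i)\Big\|_\infty\le4C_0\,\eta(k,R),\qquad\sum_i\zeta_i'\ge\sum_i\mathbb E\zeta_i .$$

*Proof.* There are finitely many possible selections, and both inequalities are closed conditions on the probabilities. We may therefore assume that each law is uniform on a list of $2^J$ entries, with repetitions allowed.

When the lists have length $2^{j+1}$, pair the entries within each list. Apply Spencer's theorem to the $k2^j$ half-differences of the paired $Z$-values, and keep from each pair the entry indicated by its sign. The sum of the list means changes by $2^{-j}$ times the signed sum of half-differences. Its $Z$-part thus changes by at most
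$$C_0\,2^{-j/2}\sqrt{k\log(2+R/k)}$$
in each coordinate. Reversing all signs if necessary ensures that the $\zeta$-part does not decrease. Repeat for $j=J-1,\dots,0$, and use $\sum_{j\ge0}2^{-j/2}<4$. ∎

*Proof of Theorem 4.1.* Put $k=\lfloor w/4\rfloor$. Since $K\le N$, both $\eta(k,N)$ and $\eta(k,N+K)$ are $O(\eta)$. All implied constants below are absolute.

For (a), take $A_0=\emptyset$ and $\lambda=1$. For (b), take the given anchor and $\lambda=(\delta_0-\delta)/4$. Fix any shift $\Delta$ with $\Delta(A_0)\ge0$.

Draw a halfspace $H$ from the mixture in Lemma 9.3, and apply Lemma 9.4 to $k$ copies of $\big((D_j(H)/B)_j,\ \Delta(H)\big)$. We obtain $g=\frac1k\sum_{i\le k}1_{H_i}$ with
$$\max_j|D_jg|=O(B\eta),\qquad \Delta g\ge\tau(\Delta).$$

The measure $\mu$ with density
$$\frac{\max_j|d_j|}{2B}+\frac{\sum_yp_{1,y}}{2K}$$
has mass at most 1. Cut $\mathbb R^n$ along $x_1$ into cells $Q_1,\dots,Q_k$ with $\mu(Q_i)\le1/k$.

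Define a random set $A_i\subseteq Q_i$ as follows. With probability $1-\lambda$, it is $Q_i\cap A_0$. Otherwise it is $Q_i\cap\{g>t\}$, with $t$ uniform on $\{(l-\frac12)/k:1\le l\le k\}$. As $g$ takes values in $\{0,1/k,\dots,1\}$, the expected indicator of $\bigcup_iA_i$ is
$$\bar g=(1-\lambda)1_{A_0}+\lambda g.$$

By the choice of the cells,
$$Z_i=\frac k2\Big(\big(D_j(A_i)/B\big)_{j\le N},\ \big(P_{1,y}(A_i)/K\big)_{y\le K}\Big)\in[-1,1]^{N+K}.$$
Apply Lemma 9.4 with $\zeta_i=\Delta(A_i)$, and let $A$ be the union of the selected sets. Then
$$|D_j(A)-D_j\bar g|=O(B\eta),\qquad|P_{1,y}(A)-P_{1,y}\bar g|=O(K\eta),\qquad\Delta(A)\ge\Delta\bar g .$$
Every training law is either $P_{1,y}$ or of the form $P_{1,y}+D_j$. Hence, for an absolute constant $C'$,
$$\mathcal V(1_A,\mathcal E_{avail})\le\varepsilon_0+C'B\eta,\qquad\Delta(A)\ge\lambda\,\tau(\Delta), \tag{9.1}$$
and
$$\mathcal I(1_A)\ge(1-\lambda)\delta_0-\lambda-C'(B+K)\eta .$$

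Take $C=3C'$. In case (b), $\delta_0\le1$ gives $\mathcal I(1_A)\ge\delta_0-2\lambda-(\delta_0-\delta)/3>\delta$. By Lemma 9.2(ii), $A$ is realizable in $\Phi_{w_0+4k-2}\subseteq\Phi_{w_0+w}$.

Finally take $\Delta=\pm D_{e,y}$, with the sign chosen so that $\Delta(A_0)\ge0$. Lemma 9.1 gives $s(\varepsilon_0+CB\eta)\ge\lambda\,\tau(D_{e,y})$. The supremum over $e,y$ proves both parts. ∎

### 9.3 Proof of Theorem 4.2

**Lemma 9.5.** *Let $\nu=(\nu_1,\dots,\nu_r)$ consist of linearly independent shifts, and let $A_0$ be a Borel set with $\nu(A_0)=0$. Every sufficiently small $z_0\in\mathbb R^r$ equals $\nu\big((A_0\cup G^+)\setminus G^-\big)$ for some unions of slabs $G^+,G^-$, with at most $r$ slabs in total.*

*Proof.* Let $f:\mathbb R^n\to\mathbb R^r$ be the density of $\nu$. Put $f^+=f1_{A_0^c}$ and $f^-=-f1_{A_0}$. Both have integral zero. Adding a slab to $A_0$ changes $\nu$ by the integral of $f^+$ over that slab, and removing a slab changes it by the integral of $f^-$. For a unit vector $\theta$, let $v^\pm_\theta(u)$ be the integral of $f^\pm$ over the hyperplane $\{\langle\theta,x\rangle=u\}$. This is an integrable function of $u$ with integral zero.

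**Step 1: thin slabs move $\nu$ in enough directions.** Let $V\subseteq\mathbb R^r$ be the union of the essential ranges of all the functions $v^\pm_\theta$. We claim that $0$ is interior to $\operatorname{conv}V$.

If not, some $c\ne0$ satisfies $\langle c,v_\theta^\pm\rangle\ge0$ almost everywhere, for every $\theta$ and both signs. These functions integrate to zero, so they vanish almost everywhere. The Fourier transform of $\langle c,f^\pm\rangle$ then vanishes on every line through the origin. Thus $\langle c,f\rangle=\langle c,f^+-f^-\rangle=0$, which contradicts linear independence.

Consequently, finitely many points of $V$ have $0$ in the interior of their convex hull, and this property survives small perturbations. By the definition of essential range, there are directions $\theta_i$ and signs $\varsigma_i$, $i\le q$, such that the vectors $v_i=v^{\varsigma_i}_{\theta_i}(u_i)$ have this property for a set of $(u_1,\dots,u_q)$ of positive measure.

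Almost every tuple also satisfies the following three conditions.

- Each $u_i$ is a Lebesgue point of $v^{\varsigma_i}_{\theta_i}$.
- The hyperplanes $\{\langle\theta_i,x\rangle=u_i\}$ are distinct.
- If $\theta_i,\theta_j$ are not parallel, then $(u_i,u_j)$ is a Lebesgue point of the density of the image of $|f|\,dx$ under $x\mapsto(\langle\theta_i,x\rangle,\langle\theta_j,x\rangle)$.

Fix a tuple with all these properties.

**Step 2: linearization.** For $\lambda\in[0,\infty)^q$, let $G_i=\{u_i<\langle\theta_i,x\rangle<u_i+\lambda_i\}$. Let $G^\pm$ be the union of the $G_i$ with $\varsigma_i=\pm$, and put $A(\lambda)=(A_0\cup G^+)\setminus G^-$. The map $\lambda\mapsto\nu(A(\lambda))$ is continuous.

The first condition gives $\int_{G_i}f^{\varsigma_i}=\lambda_iv_i+o(|\lambda|)$ as $\lambda\to0$. The other two give $\int_{G_i\cap G_j}|f|=O(|\lambda|^2)$ for $i\ne j$. Outside these intersections the changes add. Therefore
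$$\nu(A(\lambda))=\sum_i\lambda_iv_i+o(|\lambda|).$$

**Step 3: using only $r$ slabs.** Triangulate the boundary of the polytope $\operatorname{conv}\{v_i\}$ without adding vertices. The cones over the simplices cover $\mathbb R^r$ and meet along common faces. Coordinates in these cones define a continuous, positively homogeneous map $\lambda:\mathbb R^r\to[0,\infty)^q$. It satisfies $\sum_i\lambda_i(z)v_i=z$, and $\lambda(z)$ has at most $r$ nonzero entries.

Thus $F(z)=\nu(A(\lambda(z)))$ is continuous and $F(z)=z+o(|z|)$. Choose $a>0$ so that $|F(z)-z|\le a/2$ whenever $|z|\le a$. For $|z_0|\le a/2$, the map $z\mapsto z_0+z-F(z)$ sends the ball of radius $a$ into itself. Brouwer's theorem gives a fixed point, at which $F(z)=z_0$. ∎

*Proof of Theorem 4.2(a) and (b).* Fix $\Delta=D_{e,y}\notin S$. Take $A_0=\emptyset$ in (a) and the anchor in (b). In both cases $D_j(A_0)=0$ for all $j$.

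If $\Delta(A_0)\ne0$, let $A=A_0$. Otherwise let $\nu$ consist of a basis of $S$ followed by $\Delta$, so that $r\le N+1$. Let $A$ be the set given by Lemma 9.5 for $z_0=(0,\dots,0,a)$, with $a>0$ small.

In either case $\mathcal V(1_A,\mathcal E_{avail})=0$ and $\Delta(A)\ne0$. In Step 3 the ball may be taken arbitrarily small, so the slabs may be taken arbitrarily thin. In (b) we can therefore also ensure $\mathcal I(1_A)>\delta$.

By Lemma 9.2(i), $A$ is realizable in $\Phi_{w_0+3N+3}$. In (a), $A$ is a union of at most $N+1$ slabs, so also $1_A\in\Psi_{2N+2}$. Lemma 9.1 gives $s(0+)\ge|\Delta(A)|>0$, which is impossible for an expansion function. ∎

*Proof of Theorem 4.2(c).* Stromquist and Woodall [19] prove the following. Given $r$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $r$ intervals has measure $\alpha$ under each of them. A homeomorphism transfers the statement to $\mathbb R$.

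Choose $\Delta=D_{e,y}$ with $\tau(\Delta)>\tau-a/2$. Let $g$ be as in Lemma 9.3, and put $\nu=(D_1,\dots,D_N,\Delta)$. By Carathéodory's theorem, $\nu g=\int_0^1\nu(g>t)\,dt$ is a convex combination of at most $N+2$ vectors $\nu(g>t_i)$.

Let $A=\{g>t(x_1)\}$ for a step function $t$, let $A'=\{g>t_i\}$, and let $\alpha\in[0,1]$. Apply [19] to the normalized nonzero positive and negative parts of the $N+1$ coordinates of
$$E\mapsto\nu(A\cap\{x_1\in E\})-\nu(A'\cap\{x_1\in E\}).$$
This gives a union $E$ of at most $2(N+1)$ intervals. Using the threshold $t$ on $E$ and $t_i$ elsewhere produces a set of measure $\alpha\nu(A)+(1-\alpha)\nu(A')$, and adds at most $4(N+1)$ jumps.

After at most $N+1$ such merges, we obtain a set $\{g>t(x_1)\}$ of measure $\nu g=(0,\dots,0,\tau(\Delta))$, where $t$ has at most $4(N+1)^2$ jumps. By Lemma 9.2(ii), it is realizable at width $2(N+2)+8(N+1)^2\le10(N+1)^2$. Take $\phi=\phi_M$ for large $M$. ∎

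### 9.4 Proof of Theorem 4.3

*Part (a).* We use a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [20], restated in [21, Theorem 1.2]. There are absolute constants $C_1\ge1$ and $0<c_1\le1$ such that, whenever $R\ge C_1M$, some $\xi^1,\dots,\xi^R\in\{\pm1\}^M$ satisfy
$$\operatorname{conv}\{\pm\xi^j\}\supseteq c_1\big(B_\infty^M\cap\sqrt{\log(eR/M)}\,B_2^M\big).$$
Here $B_2^M$ and $B_\infty^M$ are the unit balls of $\ell_2^M$ and $\ell_\infty^M$. Comparing support functions gives, for all $z\in\mathbb R^M$,
$$\max_j|\langle\xi^j,z\rangle|\ge\gamma\|z\|_1,\qquad\gamma=c_1\min\Big\{1,\sqrt{\log(eR/M)/M}\Big\}. \tag{9.2}$$
Take $M=4p$ and $R=\lfloor(N-1)/3\rfloor$. If $c$ is small enough, then $R\ge C_1M$ and $\gamma\asymp\min\{1,\eta(p,N)\}$.

**Construction.** Let $U_1,U_2,U_3$ be uniform on $J_1=[0,1]$, $J_2=[2,3]$ and $J_3=[4,5]$. Let $W_y$ be uniform on $[5+y,6+y]$. Put
$$P_{1,y}=\tfrac16(U_1+U_2+U_3)+\tfrac12W_y .$$
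Divide each $J_a$ into $M$ equal cells. Let $T_{a,j}$ have density $(\xi^j_i-\bar\xi^j)/12$ on the $i$th cell of $J_a$ and zero elsewhere, where $\bar\xi^j$ is the mean of the entries of $\xi^j$. Let
$$T_0=\tfrac1{12}(U_1-2U_2+U_3).$$
Use these $3R+1\le N$ measures as training shifts, and set any remaining training shifts to zero. In the single unseen domain, shift class 1 by $\Delta=\frac16(U_1-U_3)$ and leave the other classes unchanged.

All these shifts are supported on $J_1\cup J_2\cup J_3$ and have density at most $1/6$ in absolute value. So they define probability measures, and the shift mass is at most $1/2$.

The function $g=\frac12(1_{x<3/2}+1_{x<7/2})$ is annihilated by every training shift and has $\Delta g=1/6$. Hence $\tau\ge1/6$. The four-unit network $1-\frac12\operatorname{clip}(x-1)-\frac12\operatorname{clip}(x-3)$ has the same two properties. The set $\{x>6+\lfloor K/2\rfloor\}$ is an anchor of width 1, with $\varepsilon_0=0$ and
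$$\delta_0=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{K(K-1)}\ge\frac14.$$

**A nearly invariant feature is nearly constant on each $J_a$.** Let $\phi$ have at most $p$ pieces, and put $v=\mathcal V(\phi,\mathcal E_{avail})$. Let $u_a$ be a median of $\phi$ under $U_a$, and let $A$ be either $\{\phi>u_a\}$ or $\{\phi<u_a\}$. Let $z_i$ be the fraction of the $i$th cell of $J_a$ covered by $A$. The mean of the $z_i$ is $\bar z=U_a(A)\le1/2$.

The set $A$ has at most $p$ boundary points, so at most $M/4$ of the $z_i$ lie strictly between 0 and 1. At most $M/2$ equal 1. Thus at least $M/4$ vanish, and $\|z-\bar z\mathbf 1\|_1\ge M\bar z/4$. By (9.2),
$$v\ge\max_j|T_{a,j}(A)|=\frac{\max_j|\langle\xi^j,z-\bar z\mathbf 1\rangle|}{12M}\ge\frac{\gamma\bar z}{48}.$$
Adding the bounds for the two choices of $A$ gives $U_a(\phi\ne u_a)\le\beta$, where $\beta=96v/\gamma$.

**The unseen shift.** Let $E\subseteq\mathbb R$ be Borel. If $u_1=u_3$, then $|\Delta(\phi\in E)|\le\beta/6$.

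If $u_1\ne u_3$, one of them also differs from $u_2$, and by symmetry we may suppose it is $u_1$. Then
$$v\ge T_0(\phi=u_1)\ge(1-3\beta)/12,$$
so $|\Delta(\phi\in E)|\le1/6\le2v+\beta/2$.

In both cases, the triangle inequality gives $\mathcal V(\phi,\mathcal E_{all})\le3v+\beta/2\le51v/\gamma$. ∎

*Part (b).* Let $P_{1,y}=\frac12U_1+\frac12W_y$. Divide $[0,1]$ into equal intervals $I_0,\dots,I_N$. Let $\omega_j$ have density $1/2$ on the left half of $I_j$ and $-1/2$ on its right half. The training shifts are $D_j=\omega_j-\omega_0$. The unseen domain shifts class 1 by $\omega_0$, which is not in $S$.

Let $\phi\in\Psi_{2N}$, $v=\mathcal V(\phi,\mathcal E_{avail})$ and $A=\{\phi\in E\}$. Apart from finitely many points, $1_A$ is a step function with at most $2N$ jumps, alternately upward and downward. There are at most $N$ of each kind. So $1_A$ is nondecreasing on the interior of some $I_i$ and nonincreasing on the interior of some $I_j$.

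It follows that $\omega_i(A)\le0\le\omega_j(A)$. Both numbers are within $v$ of $\omega_0(A)$, so $|\omega_0(A)|\le v$. Hence $\mathcal V(\phi,\mathcal E_{all})\le2v$. ∎

### 9.5 Proof of Theorem 4.4

Let $\operatorname{tri}(z)=2\operatorname{dist}(z,\mathbb Z)$. For integers $1\le k\le2^L$ and $b\in[0,1]$, put
$$A_{k,b}=\{x:g(x)>\operatorname{tri}(kx_1+b)\}.$$
On $[0,1]$, the $(L+2)$-fold composition of $u\mapsto2\sigma(u)-4\sigma(u-\frac12)$ equals $\operatorname{tri}(2^{L+1}u)$ [22]. So $\operatorname{clip}\big(M(g(x)-\operatorname{tri}(kx_1+b))\big)$ can be computed on $\{0\le x_1\le1\}$ with $2L+6$ additional units. Thus $A_{k,b}$ is realizable on a set carrying all the laws, which is all that the proof of Lemma 9.1 uses.

For fixed $x$, the periodic function $z\mapsto1\{g(x)>\operatorname{tri}(z)\}$ has mean $g(x)$. Its Fourier coefficients $c_j(x)$ satisfy
$$\sum_{j\ne0}|c_j(x)|^2=g(x)(1-g(x))\le\tfrac14 .$$

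Let $X$ have one of the class-conditional laws $P$, and let $q$ be the density of $X_1$. Put $f_j(u)=q(u)\,\mathbb E[c_j(X)\mid X_1=u]$. The function $b\mapsto P(A_{k,b})-Pg$ has mean zero. For $j\ne0$, its $j$th Fourier coefficient is $\int_0^1f_j(u)e^{2\pi ijku}\,du$. Parseval's identity in $b$, Bessel's inequality in $k$ and Jensen's inequality give
$$\sum_{k=1}^{2^L}\int_0^1|P(A_{k,b})-Pg|^2\,db\le\sum_{j\ne0}\|f_j\|_2^2\le\frac14\int_0^1q^2\le\frac\Lambda4 .$$

Sum this over the $Km$ training laws and the law $P_{e,y}$ in the statement. For some $k,b$, the set $A=A_{k,b}$ satisfies
$$|P(A)-Pg|\le\tfrac12\sqrt{(Km+1)\Lambda2^{-L}}<\varepsilon_L/2$$
for all these laws. Therefore $\mathcal V(1_A,\mathcal E_{avail})<\varepsilon_L$, $\mathcal I(1_A)>\bar{\mathcal I}(g)-\varepsilon_L$ and $|D_{e,y}(A)|\ge\tau_g-\varepsilon_L$. Apply Lemma 9.1. ∎

### 9.6 Proof of Corollary 5.1

If $f$ predicts class 1 on $A$, its accuracy on a domain $e'$ is $\frac12+\frac12(P_{e',1}(A)-P_{e',2}(A))$. So its accuracy drops by $\Gamma(A)/2$ from domain 1 to domain $e$. Its accuracies on the training domains differ by at most $\mathcal V_f$. A safe weight therefore satisfies $\Gamma(A)\le2(r_0+1)\mathcal V_f$. Passing to the limit along a realizing sequence gives
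$$\Gamma(A)\le2(r_0+1)\,\mathcal V(1_A,\mathcal E_{avail})$$
for every $A$ realizable in $\Phi_w$.

The first claim follows from (9.1) with $\Delta=\Gamma$, $A_0=\emptyset$ and $\lambda=1$. If $\Gamma\notin S$, Lemmas 9.5 and 9.2(i) give a set realizable in $\Phi_{3N+3}$ with zero training variation and $\Gamma(A)>0$. This proves the second claim.

Finally, the accuracies of $f$ on any two domains differ by at most $\mathcal V(\phi,\mathcal E_{all})$. The slope in Theorem 4.3(a) is therefore a safe weight. ∎
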